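\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}: }
\newcommand{\prf}{\par\medskip\noindent{\it Proof}: }
\begin{document}
\title{On a sharp criterion for overestimating the largest eigenvalue of a covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition on the true spectrum for the largest sample eigenvalue to exceed the true one with probability tending to 1. The dimension is arbitrary, and the data need only have nondegenerate principal component scores with bounded fourth moments. For scores with $s\in(2,4]$ moments, we bound the probability of the opposite event by an exponential whose exponent is optimal over this class, up to constants, for every spectrum and every sample size.
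\end{abstract}

\section{Introduction}

The eigenvalues of a covariance matrix $\Sigma$ are usually estimated by those of its empirical version. Given $n\ge2$ independent copies $X_1,\dots,X_n$ of a vector $X\in\mathbb{R}^p$ with covariance $\Sigma\succ0$, this is the matrix
\begin{equation*}
S=\frac1n\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)^\top .
\end{equation*}
Write $l_1\ge\dots\ge l_p$ for the eigenvalues of $S$ and $\lambda_1\ge\dots\ge\lambda_p$ for those of $\Sigma$. For normal data in fixed dimension, a simple eigenvalue $\lambda_1$ is overestimated about half of the time. In high dimension it may be overestimated almost always. We want to know exactly when this happens.

Three lines of work bear on the question. The first is the fixed-dimensional theory of the bias of $l_1$ (Lawley \cite{lawley}, van der Vaart \cite{vaart}). The second is random matrix theory, which locates $l_1$ when the spectrum has a regular edge (El Karoui \cite{karoui}, and Chen and Lyu \cite{chen} for dependent coordinates) or a separated group of spikes (Cai, Han and Pan \cite{cai}, Dinh, Le and Ho \cite{dinh}). These results assume independent entries or concentration of quadratic forms. The third consists of finite-sample bounds for general $\Sigma$. Koltchinskii and Lounici \cite{kl} find the order of $\|S-\Sigma\|$ for normal data. The inequalities of Bandeira, Cipolloni, Schr\"oder and van Handel \cite{bcsv} locate $l_1/\lambda_1$, but their error bound is at least of order $n^{-1/4}$, whereas our question is decided at the scale $n^{-1/2}$. Jirak and Wahl \cite{jw} bound $l_1-\lambda_1$ from above, assuming only moments of the principal component scores. We borrow their type of moment assumption, and our function $F$ below is a minor variant of a sum that they use.

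The closest work is that of Hayou \cite{hayou}, who considers normal data with $q=p/n<1$ fixed. He counts the number $\phi$ of indices $j$ for which $\lambda_1/\lambda_j-1$ stays below $p^{-1/2}$, and obtains the asymptotic bound $e^{-c\phi}$ for $\PP(l_1\le\lambda_1)$. So $\phi\to\infty$ is sufficient for overestimation. It is not necessary, since it ignores the combined effect of the more distant eigenvalues.

We prove that, with bounded fourth moments and two nondegeneracy assumptions,
\begin{equation}\label{crit}
\PP(l_1>\lambda_1)\to1\quad\Longleftrightarrow\quad
\Phi:=\sum_{j=1}^p\frac1{1+\sqrt n\,(\lambda_1/\lambda_j-1)}\to\infty
\end{equation}
as $n\to\infty$, however $p$ and $\Sigma$ vary with $n$. No independence of coordinates, concentration of quadratic forms or spectral gap is required. The sufficiency comes from an exponential bound that holds for every $n$, extends to laws with $s>2$ moments, and is optimal for each spectrum. We also show that neither the fourth moment nor the two nondegeneracy assumptions can be dropped from \eqref{crit}.

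Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|\cdot\|_s$ is the $L^s$ norm. The positive constants $c,C$ may change from line to line. They depend only on the parameters $s,K,a,b,\alpha$ of the assumptions in force, and never on $n$, $p$ or $\Sigma$. Section 2 contains definitions and classical inequalities. The main results are in Sections 3 and 4, and Sections 5 and 6 discuss examples.

\section{Scores, relative gaps and classical inequalities}

\subsection{Assumptions on the scores}
Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$. The scores $\xi_j=\langle X-\EE X,u_j\rangle/\sqrt{\lambda_j}$ form a centered vector $\xi$ with covariance $I$. For $2<s\le4$ and $K,a,b>0$, consider the assumptions
\begin{align*}
&(\mathrm M_s)&&\|\xi_j\|_s\le K&&\text{for all }j,\\
&(\mathrm A)&&\EE|\xi_i\xi_j|\ge a&&\text{for all }i\ne j,\\
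&(\mathrm B)&&\EE|\xi^\top A\xi-\tr A|\ge b\|A\|&&\text{for all }A\succeq0 .
\end{align*}
Assumption (A) prevents two scores from being supported on disjoint events, and (B) prevents $\xi$ from lying on an ellipsoid. Both hold for normal, Student and log-concave laws (Proposition 1). We set
\begin{equation*}
\beta=\frac s{s-2}\ge2 .
\end{equation*}
By Minkowski's inequality, $(\mathrm M_s)$ implies
\begin{equation}\label{mink}
\|\xi^\top R\xi\|_{s/2}\le K^2\tr R\qquad\text{for every diagonal }R\succeq0 .
\end{equation}

Let $z_1,\dots,z_n$ be the score vectors of the observations, and put
\begin{equation*}
W_0=\frac1n\sum_kz_kz_k^\top,\qquad W=W_0-\bar z\bar z^\top,\qquad G=\diag(g_j),\quad g_j=\frac{\lambda_1}{\lambda_j}-1 .
\end{equation*}
In the basis $(u_j)$ we have $S=\Lambda^{1/2}W\Lambda^{1/2}$ with $\Lambda=\diag(\lambda_j)$. Hence
\begin{equation}\label{loewner}
l_1\le x\lambda_1\iff W\preceq x(I+G),
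\end{equation}
and the same holds with strict inequalities.

\subsection{The scale of the overestimation}
\stmt{Definition}Let $G=\diag(g_j)\succeq0$ have at least one zero on its diagonal. We set
\begin{equation*}
F(t)=\sum_{j=1}^p\frac1{g_j+t},\qquad\theta=\max\{t\in(0,1]:F(t)\ge nt\},
\end{equation*}
\begin{equation*}
r=n\theta^2,\qquad N=r^3\log^4(2r),\qquad\Phi=\sum_{j=1}^p\frac1{1+\sqrt n\,g_j}.
\end{equation*}

Since $F(t)\ge1/t$, we have $\theta\ge n^{-1/2}$ and $r\ge1$. If $\theta<1$, then $F(\theta)=n\theta$. Moreover,
\begin{equation}\label{rphi}
\min(\Phi,n)\le r\le\Phi^2 .
\end{equation}
Indeed, $F$ is decreasing, so $n\theta\le F(n^{-1/2})=\sqrt n\,\Phi$. Also $tF(t)$ is nondecreasing, so $r=\theta F(\theta)\ge\Phi$ when $\theta<1$.

\subsection{Classical inequalities}
The proof in \cite{hayou} rests on Muirhead's bound for Wishart matrices. We use instead the convex distance inequality \cite[Theorem 4.1.1]{talagrand}, which is valid for every law.

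\stmt{Theorem I (Talagrand)}Let $z=(z_1,\dots,z_n)$ have independent components, let $\mathcal A$ be a closed set with $\PP(z\in\mathcal A)>0$, and let
\begin{equation*}
d(z,\mathcal A)=\sup_{h\in\mathbb{R}_+^n,\ |h|\le1}\ \inf_{z'\in\mathcal A}\ \sum_{k:\,z_k\ne z_k'}h_k .
\end{equation*}
Then $\EE\exp(d(z,\mathcal A)^2/4)\le1/\PP(z\in\mathcal A)$.
\medskip

We need four other results. The first two can be found in \cite{blm}.
\begin{itemize}
\item[--] Rosenthal's inequality: for independent centered $Y_k$ and $s\ge2$,
\[\textstyle\EE|\sum_kY_k|^s\le C_s\big[(\sum_k\EE Y_k^2)^{s/2}+\sum_k\EE|Y_k|^s\big].\]
\item[--] The Efron--Stein inequality: if $V$ is a symmetric function of the sample and $V_1$ does not depend on $z_1$, then $\operatorname{Var}V\le n\,\EE(V-V_1)^2$.
\item[--] For independent random symmetric matrices $Y_k$, some of which may be constant \cite[Lemma 3.4]{tropp},
\begin{equation}\label{lieb}
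\textstyle\EE\tr\exp(\sum_kY_k)\le\tr\exp(\sum_k\log\EE e^{Y_k}).
\end{equation}
\item[--] For normal data and any $R\succeq0$, with an absolute constant $C$ \cite{kl},
\begin{equation}\label{kl}
\EE\|R^{1/2}(W_0-I)R^{1/2}\|\le C\Big(\sqrt{\|R\|\tr R/n}+\tr R/n\Big).
\end{equation}
\end{itemize}

\section{When the largest eigenvalue is overestimated}

We prepare the main theorem with four lemmas. The first shows that a data-dependent test vector which works on average already gives an exponential bound. Choosing the weights in Theorem I from such a vector is a familiar device; see \cite{akv} for matrices with bounded independent entries.

\stmt{Lemma 1}Let $M$ be a fixed symmetric matrix, $v\in\mathbb{R}^p$ a bounded symmetric function of $z_1,\dots,z_n$, and $\ell>0$. Put $H=\min(\frac12\langle z_1-z_2,v\rangle^2,\ell)$. If $\EE H^2>0$ and
\begin{equation*}
\Delta:=\Big(1-\frac1n\Big)\EE H-\EE\,v^\top Mv>0,
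\end{equation*}
then $\PP(W\preceq M)\le\exp\big(-n\Delta^2/(16\,\EE H^2)\big)$.

\prf Let $\mathcal A=\{z':W(z')\preceq M\}$, which we may assume has positive probability. For a sample $z$ and $v=v(z)$, put
\begin{equation*}
H_{km}=\min\big(\tfrac12\langle z_k-z_m,v\rangle^2,\ell\big),\qquad h_k=n^{-2}\sum_mH_{km}.
\end{equation*}
Take $z'\in\mathcal A$ and let $J=\{k:z_k=z'_k\}$. Then
\begin{equation*}
v^\top Mv\ge v^\top W(z')v=\frac1{2n^2}\sum_{k,m}\langle z_k'-z_m',v\rangle^2\ge\frac1{n^2}\sum_{k,m\in J}H_{km}\ge\sum_kh_k-2\sum_{k\notin J}h_k .
\end{equation*}
It follows that $\sum_kh_k-v^\top Mv\le2|h|\,d(z,\mathcal A)$. The left side has mean $\Delta$. We have $\EE|h|^2\le\EE H^2/n$ by symmetry and convexity, and $\EE d^2\le-4\log\PP(z\in\mathcal A)$ by Theorem I and Jensen's inequality. The Cauchy--Schwarz inequality gives the claim. \qed
\medskip

Our test vector is a truncated version of the first-order perturbation of an eigenvector. Given a diagonal $G\succeq0$ and $\alpha\in(0,1]$, call $(i,t,R)$ \emph{$\alpha$-admissible} if $i\le p$, $n^{-1/2}\le t\le1$, and $R$ is a diagonal matrix with
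\begin{equation*}
R_{ii}=0,\quad0\preceq R\preceq(G+tI)^{-1},\quad\tr R\le nt,\quad\sum_jR_{jj}\,\EE|\xi_i\xi_j|\ge\alpha nt .
\end{equation*}

\stmt{Lemma 2}Assume $(\mathrm M_s)$ and let $(i,t,R)$ be $\alpha$-admissible. There is a measurable map $\psi:\mathbb{R}^p\to e_i^\perp$ such that, with $\psi_k=\psi(z_k)$ and $w=\frac1n\sum_k\psi_k$:
\begin{itemize}
\item[(a)] $\EE\psi_1=0$, $\ \EE\psi_1\psi_1^\top\preceq R^2$, $\ \tr R^2\le n$, and $\EE\,w^\top(G+tI)w\le t$;
\item[(b)] $\psi^\top(G+tI)\psi\le Cnt$ everywhere, and in particular $|\psi|^2\le Cn$;
\item[(c)] $\gamma:=\EE[\langle z_1,e_i\rangle\langle z_1,\psi_1\rangle]\ge\alpha^2nt/4$;
\item[(d)] $\|\langle z_1,\psi_1\rangle\|_s\le Cnt$, $\ \EE|\langle z_1,\psi_2\rangle|^s\le Cn(nt)^{s-2}$, and $\|\langle z_1,w\rangle\|_s\le C$.
\end{itemize}

\prf Let $L=(2K^2/\alpha)^\beta$ and $E=\{x:x^\top Rx\le Lnt\}$. Define
\begin{equation*}
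\sigma(x)=\sign(x_i)1_E(x),\qquad m=\EE[\sigma(\xi)\xi],\qquad\psi(x)=R\big(\sigma(x)x-m\big).
\end{equation*}

(a) The vector $\sigma(\xi)\xi$ has second moment matrix at most $I$. Hence $|m|\le1$ and $\EE\psi_1\psi_1^\top\preceq R^2$. Since $\|R\|\le1/t$, we have $\tr R^2\le n$. Finally, $\EE\,w^\top(G+tI)w\le\tr(R^2(G+tI))/n\le\tr R/n\le t$.

(b) Write $\psi=R^{1/2}\eta$ with $\eta(x)=R^{1/2}(\sigma(x)x-m)$. Since $1/t\le nt$, we have $|\eta|\le\sqrt{Lnt}+t^{-1/2}\le C\sqrt{nt}$. This gives (b), and also
\begin{equation}\label{point}
|\langle y,\psi(x)\rangle|^2\le Cnt\;y^\top Ry\qquad\text{for all }x,y .
\end{equation}

(c) Markov's inequality gives $\PP(\xi\notin E)\le1/L$. By H\"older's inequality, $\EE[|\xi_i\xi_j|1_{E^c}]\le K^2L^{-1/\beta}=\alpha/2$. Because $(Rm)_i=0$, we have $\gamma=\sum_jR_{jj}\EE[|\xi_i|\xi_j^21_E]$. By Cauchy--Schwarz,
\begin{equation*}
\frac{\alpha nt}2\le\sum_jR_{jj}\EE[|\xi_i\xi_j|1_E]\le\big(\gamma\,\tr R\;\EE|\xi_i|\big)^{1/2}\le(\gamma nt)^{1/2}.
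\end{equation*}

(d) The first bound follows from \eqref{point} and \eqref{mink}. For the second, apply \eqref{point} to the power $s-2$ and integrate the remaining square over $z_2$. H\"older's inequality and \eqref{mink} then give
\begin{equation*}
\EE|\langle z_1,\psi_2\rangle|^s\le C(nt)^{\frac{s-2}2}\,\EE\big[(\xi^\top R\xi)^{\frac{s-2}2}\,\xi^\top R^2\xi\big]\le Cn(nt)^{s-2}.
\end{equation*}
By Rosenthal's inequality, applied conditionally on $z_1$,
\begin{equation*}
\EE\Big|\frac1n\sum_{k\ge2}\langle z_1,\psi_k\rangle\Big|^s\le Cn^{-s}\big[n^{s/2}\,\EE(\xi^\top R^2\xi)^{s/2}+n^2(nt)^{s-2}\big]\le C .
\end{equation*}
The term $k=1$ adds at most $Ct$ to the $L^s$ norm. \qed

\stmt{Lemma 3}Assume $(\mathrm M_s)$ and take $g_j=\lambda_1/\lambda_j-1$. Let $(i,t,R)$ be $\alpha$-admissible, and suppose that $g_i\le c_0t$ with $c_0=\alpha^4/192$. Then
\begin{equation*}
\PP\big(l_1\le(1+c_0t)\lambda_1\big)\le2\exp(-cnt^\beta).
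\end{equation*}

\prf In view of \eqref{loewner}, we apply Lemma 1 with
\begin{equation*}
M=(1+c_0t)(I+G),\qquad v=e_i+\kappa w,\qquad\kappa=\alpha^2/8 .
\end{equation*}
We have $M\preceq(1+c_0t)I+2G$, $w\perp e_i$ and $3c_0=\kappa^2$. So Lemma 2(a) gives
\begin{equation}\label{cost}
\EE\,v^\top Mv\le\EE|v|^2+3c_0t+2\kappa^2\,\EE\,w^\top(G+tI)w\le\EE|v|^2+3\kappa^2t .
\end{equation}

Let $D=(z_1-z_2)/\sqrt2$ and $Y=\langle D,v\rangle^2$. Split $v=v_0+v'$ with $v'=\kappa(\psi_1+\psi_2)/n$. The vector $v_0$ has mean $e_i$ and is independent of $(z_1,z_2)$. Therefore
\begin{equation*}
\EE\langle D,v_0\rangle^2=\EE|v_0|^2=\EE|v|^2-\EE|v'|^2\ge\EE|v|^2-2/n .
\end{equation*}
Since $\EE[DD^\top\mid z_1]=(z_1z_1^\top+I)/2$, we also have $\EE\langle D,v_0\rangle\langle D,v'\rangle=\kappa\gamma/n$, which is at least $2\kappa^2t$ by Lemma 2(c). Dropping $\langle D,v'\rangle^2\ge0$, we get
\begin{equation}\label{gain}
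\EE Y\ge\EE|v|^2+4\kappa^2t-2/n .
\end{equation}

By $(\mathrm M_s)$ and Lemma 2(d), $\EE Y^{s/2}\le C_1$ for a constant $C_1$. Define $\ell$ by $C_1\ell^{1-s/2}=\kappa^2t/4$, so that $\ell=Ct^{-2/(s-2)}$. As $2<s\le4$, the variable $H=\min(Y,\ell)$ satisfies
\begin{equation*}
\EE(Y-H)\le C_1\ell^{1-s/2}=\kappa^2t/4,\qquad\EE H^2\le C_1\ell^{2-s/2}=\kappa^2t\ell/4 .
\end{equation*}
With \eqref{cost} and \eqref{gain}, this gives $\Delta\ge\frac34\kappa^2t-C/n$. If $nt$ exceeds a suitable constant $C_2$, then $\Delta\ge\kappa^2t/2$, and the exponent in Lemma 1 is at least $n\kappa^2t/(16\ell)=cnt^\beta$. Otherwise $nt^\beta\le C_2$, and the claim is trivial for $c\le(\log2)/C_2$. \qed
\medskip

The last lemma goes in the opposite direction. We change the law of the sample so that $W_0$ is pushed to one side of $I$, and then bound the cost of the change. The use of $e^x-1-x$ to remove the dimension from a trace bound comes from \cite{hkz}.

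\stmt{Lemma 4}Assume $(\mathrm M_4)$ and (B). Let $G$ be any matrix as in the Definition, and let $\varepsilon\in\{-1,1\}$. If $n\ge CN$, then $\theta<1$ and
\begin{equation*}
\PP\big(\varepsilon(W_0-I)\preceq\tfrac34G-\theta I\big)\ge e^{-CN}.
\end{equation*}

\prf Let $h=C_1\log(2r)\ge1$, where $C_1=C_1(K)$ is so large that $e^{h/2}-1-h/2\ge8K^4h^2r$ for all $r\ge1$. Put
\begin{equation*}
u=10h\theta,\qquad\tau=5u^2n\theta/b,\qquad R=(G+\theta I)^{-1}.
\end{equation*}
Then $n(\tau^2+h^2\theta^2)$ is at most a constant times $N$. By the hypothesis on $n$, we may therefore assume that $\tau\le1/4$ and $h\theta\le1/4$. In particular $\theta<1$ and $\tr R=n\theta$.

\smallskip
\emph{Step 1: shifting the second moment.} The set
\[\mathcal K=\{\EE[f_0(\xi)(\xi\xi^\top-I)]:|f_0|\le1\}\]
is convex, and it is compact as a weak-$*$ continuous image of the unit ball of $L^\infty$. Let $A\succeq0$ have trace 1. By (B),
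\begin{equation*}
\max_{B\in\mathcal K}\tr\big(A(\tau B+G/4)\big)\ge\tau b\|A\|+\tr(AG)/4 .
\end{equation*}
The right side is at least $u$. This is clear if $\tr(AG)\ge4u$. Otherwise Cauchy--Schwarz gives
\begin{equation*}
1=\Big(\sum_jA_{jj}\Big)^2\le\tr\big(A(G+\theta I)\big)\tr(AR)\le5u\,n\theta\,\|A\|,
\end{equation*}
that is, $\tau b\|A\|\ge u$. By the minimax theorem, there is a single $B\in\mathcal K$ with
\begin{equation}\label{shift}
\tau B+G/4\succeq uI .
\end{equation}
Write $B=\EE[f\xi\xi^\top]$, where $f=f_0-\EE f_0$ is centered and $|f|\le2$. Let $\EE'$ denote expectation under the density $1-\varepsilon\tau f\in[\frac12,\frac32]$. Then $M:=\EE'\xi\xi^\top=I-\varepsilon\tau B$, and $0\preceq M\preceq2I$.

\smallskip
\emph{Step 2: controlling the fluctuations.} Let $\omega(y)=y/(e^y-1)$, with $\omega(0)=1$. For $y\ge0$ we have $1-y\le\omega(y)\le1$ and $\omega(-y)=y+\omega(y)$. Hence $|\omega(y)-1|\le|y|$ for all real $y$. Put
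\begin{equation*}
x=\frac hn\,\xi^\top R\xi,\qquad Y=\frac{\varepsilon h}n\,R^{1/2}\xi\xi^\top R^{1/2},\qquad\nu=\EE'\omega(\varepsilon x).
\end{equation*}
We have $\EE x=h\theta$, and $\EE x^2\le K^4h^2\theta^2$ by \eqref{mink}. In particular $|\nu-1|\le2h\theta\le1/2$. Under $\QQ$, let the $z_k$ be independent, each with density
\begin{equation*}
\varrho=(1-\varepsilon\tau f)\,\omega(\varepsilon x)/\nu
\end{equation*}
with respect to the law of $\xi$. The matrix $Y$ has rank at most one and trace $\varepsilon x$, so $e^Y=I+Y/\omega(\varepsilon x)$. Therefore $\EE_\QQ e^Y=I+\EE'Y/\nu$, and $\log\EE_\QQ e^Y\preceq\EE'Y/\nu$. Let $Y_k$ be the value of $Y$ at $\xi=z_k$. By \eqref{lieb}, the matrix
\begin{equation*}
T=\sum_kY_k-n\,\EE'Y/\nu=\varepsilon hR^{1/2}(W_0-M/\nu)R^{1/2}
\end{equation*}
satisfies $\EE_\QQ\tr e^T\le p$. It follows that
\begin{equation*}
\EE_\QQ\tr(e^T-I-T)\le|\EE_\QQ\tr T|=\frac n\nu\,\big|\EE'[x(\omega(\varepsilon x)-1)]\big|\le4n\,\EE x^2\le4K^4h^2r .
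\end{equation*}
The function $e^y-1-y$ is nonnegative, and increasing for $y\ge0$. By Markov's inequality and the choice of $h$, the event $\mathcal E=\{T\preceq\frac h2I\}$ has $\QQ(\mathcal E)\ge1/2$. On this event, using $|1/\nu-1|\le4h\theta$ and \eqref{shift},
\begin{equation*}
\varepsilon(W_0-I)\preceq\tfrac12(G+\theta I)+8h\theta I-\tau B\preceq\tfrac34G+(\tfrac12-2h)\theta I\preceq\tfrac34G-\theta I .
\end{equation*}

\emph{Step 3: returning to $\PP$.} We have $|\varrho-1|\le C(\tau+x+h\theta)$. Hence $\EE\varrho^2=1+\EE(\varrho-1)^2\le1+C(\tau^2+h^2\theta^2)$. By Cauchy--Schwarz,
\begin{equation*}
1/4\le\QQ(\mathcal E)^2\le\PP(\mathcal E)\,(\EE\varrho^2)^n\le\PP(\mathcal E)\,e^{CN}.
\end{equation*}
Since $N\ge\log^42$, the factor $1/4$ can be absorbed in the exponent. \qed

\stmt{Theorem II (main result)}Let $n\ge2$, $p\ge1$ and $\Sigma\succ0$ be arbitrary. Let $2<s\le4$, and let $\theta,r,N,\Phi$ be computed from $g_j=\lambda_1/\lambda_j-1$.
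\begin{itemize}
\item[(i)] Under $(\mathrm M_s)$ and (A),
\begin{equation*}
\PP\big(l_1\le(1+c\theta)\lambda_1\big)\le2\exp\big(-c\,n\theta^{s/(s-2)}\big).
\end{equation*}
For $s=4$ the right side is $2e^{-cr}\le2e^{-c\min(\Phi,n)}$.
\item[(ii)] There is a law with covariance $\Sigma$ that satisfies $(\mathrm M_s)$, (A) and (B) with $K=3$, $a=2/\pi$ and $b=1/2000$, and for which
\begin{equation*}
\PP(l_1<\lambda_1)\ge\tfrac12\exp\big(-C\,n\theta^{s/(s-2)}\big).
\end{equation*}
\item[(iii)] Under $(\mathrm M_4)$ and (B), $\ \PP(l_1<\lambda_1)\ge e^{-CN}$ whenever $n\ge CN$.
\end{itemize}
Consequently, along any sequence of models with $n\to\infty$ that satisfy $(\mathrm M_4)$, (A) and (B) with fixed $K,a,b$,
\begin{equation*}
\PP(l_1>\lambda_1)\to1\quad\Longleftrightarrow\quad\Phi\to\infty .
\end{equation*}

\prf (i) If $r<2$, then $n\theta^\beta<2$ and the bound is trivial for small $c$. If $r\ge2$, then
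\begin{equation*}
\sum_{j\ge2}\frac1{g_j+\theta}\ge n\theta-\frac1\theta\ge\frac{n\theta}2 .
\end{equation*}
Multiply the matrix $\diag(1_{j\ge2}/(g_j+\theta))$ by a factor in $(0,1]$ to obtain a matrix $R$ with trace $n\theta/2$. By (A), the triple $(1,\theta,R)$ is $(a/2)$-admissible. Since $g_1=0$, Lemma 3 applies.

(ii) Let $\delta=\min(1,C_0\theta)$, where $C_0\ge1$ is an absolute constant. Suppose first that $\delta<1$ and that the data are normal. The matrix $R=(G+\delta I)^{-1}$ has $\|R\|=1/\delta$ and $\tr R\le F(\theta)=n\delta/C_0$. For large $C_0$, the right side of \eqref{kl} is thus at most $1/2$. By Markov's inequality,
\begin{equation}\label{normal}
W_0\preceq I+G+\delta I\preceq(1+\delta)(I+G)\quad\text{with probability at least }1/2 .
\end{equation}

Now let $\eta=\delta^\beta/2$ and take $\xi=\rho\zeta$. Here $\zeta$ is standard normal, and $\rho\ge0$ is independent of $\zeta$ with
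\begin{equation*}
\PP(\rho^2=1-\delta)=1-\eta,\qquad\PP(\rho^2=1-\delta+\delta/\eta)=\eta .
\end{equation*}
Then $\EE\rho^2=1$ and $\|\rho^2\|_{s/2}\le1+\delta\eta^{-1/\beta}\le3$, so $\|\xi_j\|_s\le3^{1/2}3^{1/4}<3$. Also $\EE|\xi_i\xi_j|=2/\pi$, and (B) holds by parts (b) and (c) of Proposition 1 below. With probability $(1-\eta)^n\ge e^{-n\delta^\beta}$, all $n$ copies of $\rho^2$ equal $1-\delta$. Condition on this event. If $\delta=1$, then $l_1=0$. If $\delta<1$, then \eqref{normal} and \eqref{loewner} give $l_1\le(1-\delta^2)\lambda_1$ with probability at least $1/2$. Since $\delta^\beta\le C_0^\beta\theta^\beta$, this proves (ii).

(iii) On the event of Lemma 4 with $\varepsilon=1$, we have $W\preceq W_0\prec I+G$.

It remains to prove the equivalence. If $\Phi\to\infty$, then $r\to\infty$ by \eqref{rphi}, and we apply (i). Otherwise $\Phi$ is bounded along a subsequence, and so are $r$ and $N$. By (iii), $\PP(l_1<\lambda_1)$ stays away from 0 along that subsequence. \qed
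\medskip

Parts (i) and (ii) show that, for $K\ge3$ and $a\le2/\pi$, overestimation is asymptotically certain for all laws satisfying $(\mathrm M_s)$ and (A) exactly when $n\theta^\beta\to\infty$. For $\Sigma=I$ we have $\Phi=p$ and $\theta=\min(1,\sqrt{p/n})$, so this condition reads $p/n^{4/s-1}\to\infty$. Thus \eqref{crit} is false if $(\mathrm M_4)$ is replaced by $(\mathrm M_s)$ with any $s<4$. By \eqref{normal}, the margin $c\theta$ in (i) also has the right order when $C_0\theta<1$.

When many eigenvalues are close to $\lambda_1$, no nondegeneracy is needed.

\stmt{Corollary 1}Assume only $(\mathrm M_s)$. There is $c>0$ such that, if $k\le\min(n,p)$ and $\lambda_1/\lambda_k-1\le c\sqrt{k/n}$, then
\begin{equation*}
\PP\big(l_1\le(1+c\sqrt{k/n})\lambda_1\big)\le2\exp\big(-cn(k/n)^{\beta/2}\big).
\end{equation*}

\prf H\"older's inequality gives $1=\EE\xi_j^2\le(\EE|\xi_j|)^{\frac{s-2}{s-1}}K^{\frac s{s-1}}$, so $\EE|\xi_j|\ge K^{-\beta}$. We may assume $k\ge2K^{2\beta}$, since $n(k/n)^{\beta/2}\le k$. We have
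\[\sum_{i,j\le k}\EE|\xi_i\xi_j|=\EE\Big(\sum_{j\le k}|\xi_j|\Big)^2\ge k^2K^{-2\beta}.\]
So some $i\le k$ satisfies $\sum_{j\le k,\,j\ne i}\EE|\xi_i\xi_j|\ge kK^{-2\beta}-1\ge kK^{-2\beta}/2$. Take $t=\sqrt{k/n}$. Let $R_{jj}=1/(2t)$ for $j\le k$, $j\ne i$, and $R_{jj}=0$ otherwise. Then $(i,t,R)$ is $(K^{-2\beta}/4)$-admissible, and Lemma 3 applies when $c$ is small. \qed
\medskip

In the setting of \cite{hayou}, the choice $k=\phi$ is allowed once $\phi\ge1/(qc^2)$, and for $s=4$ the bound is $2e^{-c\phi}$. Up to constants, the main theorem of \cite{hayou} therefore holds at finite $n$ for every law satisfying $(\mathrm M_4)$.

\section{When the smallest eigenvalue is underestimated}

The same kind of criterion holds at the other end of the spectrum. In this section only, $G,\theta,r,N,\Phi$ are computed from $g_j=1-\lambda_p/\lambda_j$. The analogue of \eqref{loewner} is that $l_p\ge x\lambda_p$ if and only if $W\succeq x(I-G)$.

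\stmt{Theorem III}Assume $(\mathrm M_4)$.
\begin{itemize}
\item[(i)] Under (A), $\ \PP\big(l_p\ge(1-c\theta)\lambda_p\big)\le C/r$.
\item[(ii)] Under (B), $\ \PP(l_p>\lambda_p)\ge e^{-CN}-4\theta$ whenever $n\ge CN$.
\end{itemize}
Consequently, if $n\to\infty$ and $(\mathrm M_4)$, (A) and (B) hold with fixed $K,a,b$,
\begin{equation*}
\PP(l_p<\lambda_p)\to1\quad\Longleftrightarrow\quad\sum_{j=1}^p\frac1{1+\sqrt n\,(1-\lambda_p/\lambda_j)}\to\infty .
\end{equation*}

\prf (i) We may assume $r\ge2$. As in Theorem II(i), there is an $(a/2)$-admissible triple $(p,\theta,R)$. Take $\psi$ and $w$ from Lemma 2. For $\kappa\in(0,1]$, put
\begin{equation*}
v=e_p-\kappa w,\quad\Gamma=G+\kappa^2\theta I,\quad Z_k=z_kz_k^\top-I,\quad V=v^\top\Big(\Gamma+\frac1n\sum_kZ_k\Big)v .
\end{equation*}
If $l_p\ge(1-\kappa^2\theta)\lambda_p$, then $W_0\succeq W\succeq I-\Gamma$, so $V\ge0$. By Chebyshev's inequality, it suffices to show that $\EE V\le-c\theta$ and $\operatorname{Var}V\le C/n$.

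Write $v=v_1-\kappa\psi_1/n$, where $v_1$ is independent of $z_1$ and has mean $e_p$. By symmetry and Lemma 2,
\begin{equation*}
\EE V=\EE\,v^\top\Gamma v-\frac{2\kappa\gamma}n+\frac{\kappa^2}{n^2}\EE\,\psi_1^\top Z_1\psi_1\le2\kappa^2\theta-\frac{\kappa a^2\theta}8+C\kappa^2\theta^2 .
\end{equation*}
This is at most $-c\theta$ for a small constant $\kappa$, which we now fix.

Let $T=\Gamma+\frac1n\sum_{k\ge2}Z_k$ and $V_1=v_1^\top Tv_1$. Then
\begin{equation*}
n(V-V_1)=v^\top Z_1v+\frac{\kappa^2}n\,\psi_1^\top T\psi_1-2\kappa\,\psi_1^\top Tv_1 .
\end{equation*}
By the Efron--Stein inequality, it remains to bound each term in $L^2$ by a constant.

For the first term, $\|\langle z_1,v\rangle\|_4\le C$ by Lemma 2(d), and $\EE|w|^4\le3n^{-2}\sup|\psi|^4\le C$.

For the second, $0\le\psi_1^\top\Gamma\psi_1\le Cn\theta$. Conditioning on $z_1$ and using Lemma 2(d), we also have
\[\EE\Big(\frac1n\sum_{k\ge2}\psi_1^\top Z_k\psi_1\Big)^2\le\frac1n\EE\langle z_2,\psi_1\rangle^4\le C(n\theta)^2.\]

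For the third, $\EE(\psi_1^\top Tv_1)^2\le\EE|RTv_1|^2$ by Lemma 2(a). With indices running from 2 to $n$,
\begin{equation*}
RTv_1=R\Gamma v_1+\frac1n\sum_kRZ_ke_p-\frac\kappa{n^2}\sum_{k\ne m}RZ_k\psi_m-\frac\kappa{n^2}\sum_kRZ_k\psi_k .
\end{equation*}
Here $\|R\Gamma\|\le1$ and $\EE|v_1|^2\le2$. For the three sums we use $\EE|R\xi|^4\le K^4n^2$, which follows from \eqref{mink}.
\begin{itemize}
\item[--] The vectors $RZ_ke_p$ are independent and centered, with second moment $\EE[\xi_p^2|R\xi|^2]\le K^4n$.
\item[--] The vectors $RZ_k\psi_m$ are orthogonal in $L^2$ for distinct pairs $\{k,m\}$. Their second moment is at most $\EE\|RZ_kR\|_F^2\le\EE|R\xi|^4\le K^4n^2$.
\item[--] The vectors $RZ_k\psi_k=Rz_k\langle z_k,\psi_k\rangle-R\psi_k$ are independent. By Bessel's inequality, their mean has norm at most $\|R\|\,\|\langle z_1,\psi_1\rangle\|_2\le Cn$. Their second moment is at most $Cn(n\theta)^2+Cn/\theta^2\le Cn^3$.
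\end{itemize}
Hence $\EE|RTv_1|^2\le C$, which proves (i).

(ii) Apply Lemma 4 with $\varepsilon=-1$. Since $\EE\,\bar z^\top(G+\theta I)^{-1}\bar z=\theta$, we have $\bar z\bar z^\top\preceq\frac14(G+\theta I)$ outside an event of probability at most $4\theta$. When this bound and the event of Lemma 4 both hold, $I-W\prec G$, that is, $l_p>\lambda_p$.

The equivalence follows from \eqref{rphi} as before, since $\theta\to0$ when $r$ is bounded. \qed
\medskip

Here $g_j\le1$, so $\Phi\ge p/(1+\sqrt n)$. Under $(\mathrm M_4)$ and (A), the smallest eigenvalue is thus underestimated with probability tending to 1, for every spectrum, as soon as $n\to\infty$ and $p/\sqrt n\to\infty$.

\section{Interpretation of the conditions}

We first check the assumptions on the scores for the usual models.

\stmt{Proposition 1}
\begin{itemize}
\item[(a)] Let $X=\mu+\Sigma^{1/2}y$, where the $y_j$ are independent and centered, with variance 1, $\|y_j\|_4\le K_0$ and $\EE|y_j^2-1|\ge b_0>0$. Then $(\mathrm M_4)$, (A) and (B) hold with constants that depend only on $K_0$ and $b_0$.
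\item[(b)] If $X$ is log-concave, they hold with absolute constants, and one can take $b=1/2000$.
\item[(c)] (A) and (B) are preserved when $\xi$ is multiplied by an independent scalar $\rho$ with $\EE\rho^2=1$. In particular, they hold for Student laws with finite variance.
\end{itemize}

\prf (a) In this part, constants depend on $K_0$ and $b_0$. The vector $\xi$ is an orthogonal transform of $y$. For martingale differences, the inequalities of Burkholder and Minkowski give $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. This proves $(\mathrm M_4)$. For a symmetric $A$, put $\sigma_j=\sign(y_j^2-1)$ and
\begin{equation*}
Q=y^\top Ay-\tr A,\qquad f=\sum_jA_{jj}(\sigma_j-\EE\sigma_j)+\sum_{j\ne k}A_{jk}y_jy_k .
\end{equation*}
Direct computation gives $\|Q\|_2\le C\|A\|_F$, and the martingale inequality, used twice, gives $\|f\|_4\le C\|A\|_F$. By H\"older's inequality,
\begin{equation*}
c\|A\|_F^2\le\sum_jA_{jj}^2\EE|y_j^2-1|+2\sum_{j\ne k}A_{jk}^2=\EE Qf\le\|Q\|_1^{1/2}\|Q\|_2^{1/2}\|f\|_4 .
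\end{equation*}
Thus $\EE|Q|\ge c\|A\|_F$ for all symmetric $A$. This property is invariant under orthogonal maps, and it implies (A) and (B).

(b) A centered log-concave variable of variance 1 has density at most 1 and a fourth moment bounded by an absolute constant, and it is positive with probability at least $1/e$ \cite[Section 5]{lv}. This gives $(\mathrm M_4)$. It also gives $\PP(|\xi_j|\le1/8)\le1/4$, and hence (A) with $a=1/128$.

For (B) we use a midpoint argument, as in \cite{abv}. Let $A\succeq0$ have norm 1 and top unit eigenvector $u$. Put $Q(x)=x^\top Ax-\tr A$ and $\delta=1/200$. Suppose that $\EE|Q(\xi)|<\delta/10$, so that $\PP(|Q(\xi)|>\delta)<1/10$. The two convex sets $E_\pm=\{x:Q(x)\le\delta,\ \pm\langle x,u\rangle\ge1/8\}$ then have probability at least $1/e-1/8-1/10>1/10$. By log-concavity, $\frac12(E_++E_-)$ also has probability above $1/10$. But for $x\in E_+$ and $y\in E_-$,
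\begin{equation*}
Q\Big(\frac{x+y}2\Big)=\frac{Q(x)+Q(y)}2-\frac{(x-y)^\top A(x-y)}4\le\delta-\frac1{64}<-\delta,
\end{equation*}
which is a contradiction.

(c) The quantity $\EE|\xi_i\xi_j|$ is unchanged. For (B), apply Jensen's inequality conditionally on $\xi$. \qed
\medskip

We turn to the condition on the spectrum. A large trace is already enough.

\stmt{Proposition 2}Assume $(\mathrm M_s)$ and (A), and let $t=\min\big(1,\tr\Sigma/(n\lambda_1)\big)$. Then
\[\PP\big(l_1\le(1+ct)\lambda_1\big)\le2\exp(-cnt^\beta).\]

\prf We have $F(t)\ge F(1)=\tr\Sigma/\lambda_1\ge nt$. So $\theta\ge t$, and Theorem II(i) applies. \qed
\medskip

For example, let $p/n=q>0$ be fixed and let $\lambda_j=f(j/p)$, where $f$ is positive and nonincreasing on $[0,1]$. Overestimation is obtained in \cite{hayou} for normal data when $\sqrt xf'(x)\to0$ as $x\to0$. Since $\tr\Sigma/\lambda_1\ge\lfloor p/2\rfloor f(1/2)/f(0)$, Proposition 2 needs no regularity of $f$, and any $s>2$ will do. The probability of failure is exponentially small in $n$. By the Borel--Cantelli lemma, almost surely $l_1>\lambda_1$ for all large $n$.

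\section{A special case: one isolated eigenvalue}

Let $\Sigma=\diag(\lambda,1,\dots,1)$ with $\lambda=\lambda(n)\ge2$, and let $p/n=q$ be fixed. The count $\phi$ of \cite{hayou} equals 1, while
\begin{equation*}
\Phi=1+\frac{p-1}{1+\sqrt n(\lambda-1)},\qquad F(t)=\frac1t+\frac{p-1}{\lambda-1+t}.
\end{equation*}
So $\theta$ has order $\max(n^{-1/2},1/\lambda)$, with constants depending on $q$. Under $(\mathrm M_4)$, (A) and (B), the eigenvalue $\lambda$ is overestimated with probability tending to 1 if and only if $\lambda=o(\sqrt n)$. With only $s$ moments, this happens for every law in the class if and only if $\lambda=o(n^{1-2/s})$.

This model also shows why (A) is needed. Take $\lambda=10$, $p=n$ and
\[\xi=\sqrt2\,\big(\chi\zeta_1,(1-\chi)\zeta_2,\dots,(1-\chi)\zeta_p\big),\]
where $\zeta$ is standard normal and $\chi$ is an independent fair coin with values 0 and 1. Then $(\mathrm M_4)$ holds and $\Phi\to\infty$. The matrix $W_0$ is block diagonal. Its lower block is dominated by twice a normal sample covariance matrix, so its norm is at most $8+o_\PP(1)$. Its first entry is below 1 with probability tending to $1/2$. Hence $\liminf\PP(l_1<\lambda_1)\ge1/2$.

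To see why (B) is needed, take $p=2$, $\Sigma=I$ and independent random signs as scores. Then $(\mathrm M_4)$ and (A) hold, and $\Phi=2$. The diagonal entries of $W$ are $1-O_\PP(1/n)$, while $\sqrt n\,W_{12}$ converges in law to a standard normal variable. Hence $\PP(l_1>\lambda_1)\to1$.

\section{Conclusion}

For nondegenerate scores with bounded fourth moments, one explicit sum over the spectrum decides whether the largest eigenvalue is overestimated with probability tending to 1, and a similar sum does so for the underestimation of the smallest. For the largest eigenvalue, the worst failure probability over laws with $s$ moments has exponent of order $n\theta^{s/(s-2)}$ for every spectrum.

This optimality concerns the class of laws, and a particular law can do better. For normal data with $\Sigma=I$ and $p$ proportional to $n$, the exponent has order $p^2$ \cite{vmb}. For a given law with four moments and $n\ge CN$, Theorem II places the exponent between the orders $r$ and $r^3\log^4(2r)$. We have not determined its exact order.

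\end{document}
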